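\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Ep}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\thet}{{\boldsymbol\theta}}
\newcommand{\thetao}{{\boldsymbol\theta_0}}
\newcommand{\et}{{\boldsymbol\eta}}
\newcommand{\bet}{{\boldsymbol\beta}}
\newcommand{\zet}{{\boldsymbol\zeta}}
\newcommand{\hv}{{\bm h}}
\newcommand{\av}{{\bm a}}
\newcommand{\bv}{{\bm b}}
\newcommand{\xv}{\mathbf x}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}

\title{Uniform Differentiability and Limit Experiments for $r$-Largest
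Generalized Extreme-Value Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For fixed $r$, the $r$-largest generalized extreme-value ($r$GEV) model is known
to be differentiable in quadratic mean exactly when its shape $k=-\gamma$
satisfies $k_0<1/2$. We determine the local structure of the model for every
shape and without fixing $r$. In the usual location, scale and shape parameters,
differentiability is uniform in $r$ if and only if $-1/2<k_0<1/2$. After an
explicit change of parameters it is uniform for all $k_0<1/2$. For $k_0\ge1/2$ we
find the exact leading term of the Hellinger distance, again uniformly in $r$.
With $n$ blocks, the limit experiment is identified for every shape as soon as
$nr\to\infty$. It is Gaussian for $k_0\le1/2$, and the product of a Gaussian and a
Poisson experiment for $k_0>1/2$. For $k_0<1/2$, some linear normalization of the
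usual parameters gives local asymptotic normality if and only if
$r^{-2k_0-1}\log^2r=o(n)$. The optimal rate for the upper endpoint is
$\{n\log(nr)\}^{-1/2}$ at $k_0=1/2$, and it is $n^{-k_0}$ for $k_0>1/2$, however
large $r$ may be. Explicit estimators attain these rates, and the efficiency bound
when $k_0<1/2$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

The support of the generalized extreme-value (GEV) distribution moves with its
parameters, and the shape decides how much this matters. Write $k=-\gamma$, where
$\gamma$ is the extreme-value index. \citet{Smith1985} found that likelihood
estimators behave classically for $k<1/2$ and that the endpoint can be estimated
faster than usual otherwise. \citet{BS2017} showed that $k<1/2$ is exactly the
range of differentiability in quadratic mean (DQM). The non-regular range is well
understood in pure location families: see \citet{Woodroofe1972} for the borderline
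rate $(n\log n)^{-1/2}$, and \citet[Chapters~V and~VI]{IH1981} and \citet{JR1988}
for Poisson limits.

The $r$GEV model of \citet{Smith1986} and \citet{Tawn1988} retains the $r$ largest
values in each of $n$ blocks. The work closest to ours is that of \citet{PSP2026}.
For fixed $r$, they prove that the model is DQM if and only if $k_0<1/2$, and they
deduce local asymptotic normality (LAN) in that range. They leave open what happens
when $r$ grows, and what the estimation rates are for $k_0\ge1/2$ and $r\ge2$.

A growing number of extremes has been studied for a single sample.
\citet{Falk1995} proved LAN results in which the central sequence is, apart from a
location case, the lowest retained order statistic. \citet{HJ1994} met a related
degeneracy in estimating the index and scale of a stable process jointly.
Likelihood estimators based on many exceedances are treated by \citet{Smith1987}
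and \citet{DFH2004}, and general LAN criteria for Poisson processes by
\citet{LL1999}. These works do not describe the interplay of $n$, $r$ and the shape
in the three-parameter $r$GEV model.

We answer both of the questions just mentioned. Theorem~\ref{thm:dqm} strengthens
the DQM theorem of \citet{PSP2026} to a statement that is uniform in $r$, and it
reveals a second threshold, $k_0=-1/2$, which cannot be seen at fixed $r$.
Theorem~\ref{thm:hellinger} gives the expansion that replaces DQM for $k_0\ge1/2$.
Theorem~\ref{thm:limit} identifies the limit experiment for every shape when
$nr\to\infty$; either $n$ or $r$ may stay bounded. Theorem~\ref{thm:linear} gives
the exact growth condition on $r$ for LAN in the usual parameters.
Proposition~\ref{prop:attain} shows that the resulting rates are attained.

Several tools are borrowed. Our change of parameters is the rescaling by
max-stability that \citet{WTJ2010} and \citet{ST2017} use to improve computation
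with the Poisson process likelihood. The calculus of square-root likelihood ratios
and Hellinger integrals is that of \citet[Chapter~IV]{JS2003}. The Poisson factor
of the limit is the known limit experiment for Weibull-type location families
\citep{JR1988}. The estimators combine the device of \citet{Pickands1975} with Le
Cam's one-step method. What is new is (i) the uniformity in $r$, up to the
threshold $1/2$ and beyond it; (ii) the threshold $-1/2$ and the sharp growth
condition; and (iii) the joint limit experiment for all three parameters, for every
shape and every growth of $r$.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:results} presents the
results. Section~\ref{sec:gain} draws the consequences for return levels and
endpoints. The proofs are in Section~\ref{sec:proofs}, with three calculations
deferred to the appendices.

\section{The $r$GEV model with varying $r$}
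\label{sec:model}

For $\thet=(\mu,\sigma,k)$ with $\sigma>0$, consider the mutually inverse functions
\[
T_\thet(x)=\{1-k(x-\mu)/\sigma\}^{1/k},\qquad x_\thet(t)=\mu+\sigma(1-t^k)/k .
\]
All formulas are extended to $k=0$ by continuity. The point $\omega=\mu+\sigma/k$ is
an upper endpoint if $k>0$ and a lower endpoint if $k<0$. We put $T_\thet=0$ above
an upper endpoint and $T_\thet=\infty$ below a lower one. A block consists of the
$r$ largest points of a Poisson process with $T_\thet(x)$ expected points above
$x$. Its density is
\[
p_{r,\thet}(\xv)=\sigma^{-r}e^{-T_\thet(x_r)}\prod_{j=1}^rT_\thet(x_j)^{1-k}
\quad\text{if }0<T_\thet(x_1)<\dots<T_\thet(x_r)<\infty,
\]
and zero otherwise. Let $s_{r,\thet}=p_{r,\thet}^{1/2}$, let $P^n_{r,\thet}$ be the
law of $n$ independent blocks, and put $N=nr$. The true value
$\thetao=(\mu_0,\sigma_0,k_0)$ is fixed. Probabilities refer to it unless stated
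otherwise. Positive constants $c,C$ may change from line to line but never depend
on $n$ or $r$.

\subsection{Anchored coordinates}

The lowest retained value lies near $x_\thet(r)$. We measure location and scale at
that level, through
\begin{equation}
\et=\Phi_r(\thet)=\Bigl(\frac{x_\thet(r)-x_\thetao(r)}{\sigma_0r^{k_0}},\
\frac{\sigma r^k}{\sigma_0r^{k_0}}-1,\ k-k_0\Bigr)^T .
\label{eq:Phi}
\end{equation}
The map $\Phi_r$ is a diffeomorphism onto $\{\eta_2>-1\}$. Let $B_r$ be its Jacobian
matrix at $\thetao$. In the variable $y=\{x-x_\thetao(r)\}/(\sigma_0r^{k_0})$,
\[
T_\thet(x)=r\Lambda_\et(y),\qquad
\Lambda_\et=T_{(\eta_1,\,1+\eta_2,\,k_0+\eta_3)},
\]
and $\Lambda_\et$ does not involve $r$. Let $y_\et$ be the inverse of $\Lambda_\et$.
Let $\lambda_\et=-\Lambda_\et'$ on the support and $\lambda_\et=0$ elsewhere.

Under $\thetao$ the standardized observations are $y_0(U_1),\dots,y_0(U_r)$, where
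$U_1<U_2<\cdots$ is a Poisson process of rate $r$ on $(0,\infty)$. Put
$G_r(u)=P(U_r\ge u)$. Then
\begin{equation}
1-u\le G_r(u)\le2e^{-u/2}\qquad(u>0,\ r\ge1).
\label{eq:G}
\end{equation}
The first bound is Markov's inequality for the number of points in $(0,u)$. The
second holds because $U_r$ is an average of standard exponential variables, so that
$\Ep e^{U_r/2}\le2$ by Jensen's inequality. Since $U_r\to1$ in probability, we set
$U_\infty=1$ and $G_\infty=\ind_{(0,1]}$.

The gradients at $\et=\bm0$ of $\log\Lambda_\et$ and of $\log\lambda_\et$, evaluated
at $y_0(u)$, are
\[
D(u)=\Bigl(u^{-k_0},\ \frac{u^{-k_0}-1}{k_0},\
-\frac{\log u}{k_0}-\frac{u^{-k_0}-1}{k_0^2}\Bigr)^T,\qquad
\av(u)=(1-k_0)D(u)-(0,1,\log u)^T .
\]
For $k_0<1/2$ the score of a block with respect to $\et$, and the normalized
information, are
\[
\bm S_r=\sum_{j=1}^r\av(U_j)-rU_rD(U_r),\qquad
J_r=\int_0^\infty\av\av^TG_r\,du .
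\]
We use the last formula for $r=\infty$ as well. The components of $\av$ span the
functions $1,\log u,u^{-k_0}$ if $k_0\ne0$, and $1,\log u,\log^2u$ if $k_0=0$. By
\eqref{eq:G}, the eigenvalues of all the $J_r$ therefore lie in one compact subset
of $(0,\infty)$, and $J_r\to J_\infty$.

\subsection{Endpoint coordinates}

For $k_0\ge1/2$ the endpoint has to be separated from the other parameters. Put
$\alpha=1/k_0$ and, for $k>0$, define $\zet=(\beta_1,\beta_2,v)=(\bet,v)$ by
\begin{equation}
\beta_1=\frac1k\log\frac{k\sigma_0r^{k_0}}{k_0\sigma r^k},\qquad
\beta_2=\frac{k_0}k-1,\qquad
v=\frac{k_0(\omega-\omega_0)}{\sigma_0r^{k_0}} .
\label{eq:zeta}
\end{equation}
Near the origin, $\et\mapsto\zet$ is a diffeomorphism that does not depend on $r$.
In the variable $t=1-k_0y$, a block consists of the $r$ smallest points of a Poisson
process on $\R$ whose mean measure gives $(-\infty,t]$ the mass
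\begin{equation}
re^{\beta_1}(t+v)_+^{\alpha(1+\beta_2)} .
\label{eq:weibull}
\end{equation}
Here $t_+^q=0$ for $t\le0$, whatever the sign of $q$. The counterparts of $\av$ and
$J_r$ for the parameter $\bet$ are
\[
\bv(u)=(1,\,1+\log u)^T,\qquad K_r=\int_0^\infty\bv\bv^TG_r\,du .
\]
Each $K_r$ is positive definite, and $K_r$ tends to the identity matrix $K_\infty$.

\section{Main results}
\label{sec:results}

Suppose that the model is DQM at $\thetao$ for each $r$, with score
$\dot{\boldsymbol\ell}_r$ and information $I_r$. We call it \emph{DQM uniformly in
$r$} if
\begin{equation}
\lim_{\delta\downarrow0}\ \sup_{r\ge1}\ \sup_{0<\hv^TI_r\hv\le\delta^2}\
\frac{\int\{s_{r,\thetao+\hv}-s_{r,\thetao}
-\frac12\hv^T\dot{\boldsymbol\ell}_r\,s_{r,\thetao}\}^2d\xv}{\hv^TI_r\hv}=0 .
\label{eq:udqm}
\end{equation}
The same definition applies in any other coordinates. It measures $\hv$ in the
information norm, so it is unaffected by linear changes of parameter, even ones
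that depend on $r$.

\begin{theorem}[Uniform differentiability in quadratic mean]
\label{thm:dqm}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item In the anchored coordinates $\et$, the $r$GEV model is DQM at $\thetao$
uniformly in $r$ if and only if $k_0<1/2$. The score is then $\bm S_r$ and the
information is $rJ_r$.
\item In the coordinates $(\mu,\sigma,k)$, it is DQM at $\thetao$ uniformly in $r$
if and only if $-1/2<k_0<1/2$.
\end{enumerate}
\end{theorem}

Holding $r$ fixed in (i) gives DQM for $k_0<1/2$ as in \citet{PSP2026}, with
$\dot{\boldsymbol\ell}_r=B_r^T\bm S_r$ and $I_r=rB_r^TJ_rB_r$. For the remaining
shapes, put $\varrho(0)=0$ and, for $0<|v|<1$,
\[
\varrho(v)=\begin{cases}\frac12v^2\log(1/|v|),&k_0=1/2,\\[1mm]
C_\alpha|v|^\alpha,&k_0>1/2,\end{cases}
\qquad
C_\alpha=\frac{\Gamma\{(\alpha+1)/2\}^2}{\Gamma(\alpha)\sin(\pi\alpha/2)} .
\]

\begin{theorem}[Hellinger expansion in the non-regular range]
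\label{thm:hellinger}
Let $k_0\ge1/2$. Uniformly in $r$, as $\zet\to\bm0$ and
$r\{\|\bet\|^2+\varrho(v)\}\to0$,
\[
\int(s_{r,\thet}-s_{r,\thetao})^2d\xv
=\{1+o(1)\}\,r\bigl\{\tfrac14\bet^TK_r\bet+\varrho(v)\bigr\}.
\]
\end{theorem}

The remaining results of this section concern any sequence of pairs $(n,r)$ such
that
\begin{equation}
N=nr\to\infty,\qquad r\to\rho\in\{1,2,\dots,\infty\}.
\label{eq:design}
\end{equation}
The second requirement can always be met by passing to a subsequence. Let $\cL$ be
the log-likelihood ratio of the $n$ blocks against $\thetao$, viewed as a function
of $\et$ or of $\zet$.

\begin{theorem}[Limit experiments]
\label{thm:limit}
Assume \eqref{eq:design}.
\begin{enumerate}[label=(\roman*)]
\item Let $k_0<1/2$ and $\et=\hv/\sqrt N$. Uniformly for $\hv$ in bounded subsets of
$\R^3$,
\[
\cL=\hv^T\bm\Delta_N-\tfrac12\hv^TJ_\rho\hv+o_p(1),\qquad
\bm\Delta_N\rightsquigarrow\cN_3(0,J_\rho),
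\]
where $\sqrt N\bm\Delta_N$ is the sum of the scores $\bm S_r$ of the blocks.
\item Let $k_0=1/2$ and $\zet=(h_1/\sqrt N,\ h_2/\sqrt N,\ h_3/\sqrt{N\log N})$. The
same conclusion holds with $\operatorname{diag}(K_\rho,1)$ in place of $J_\rho$ and
with $\bm\Delta_N$ given by \eqref{eq:Delta-half} below.
\item Let $k_0>1/2$ and $\zet=(h_1/\sqrt N,\ h_2/\sqrt N,\ h_3N^{-k_0})$. The
experiments indexed by $\hv\in\R^3$ converge weakly, in the sense of Le Cam, to
\[
\bigl\{\cN_2\bigl((h_1,h_2)^T,K_\rho^{-1}\bigr)\otimes\Pi_{h_3}:\hv\in\R^3\bigr\},
\]
where $\Pi_z$ is the law of the Poisson process on $\R$ with $(s+z)_+^\alpha$
expected points in $(-\infty,s]$.
\end{enumerate}
\end{theorem}

The alternatives in (i) lie on curves in the $(\mu,\sigma,k)$ space. Call the model
\emph{linearly LAN} if there are $3\times3$ matrices $A_N$, a positive definite
matrix $\Sigma$ and random vectors $\bm\Delta_N'\rightsquigarrow\cN_3(0,\Sigma)$
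such that, for each $\hv\in\R^3$, the log-likelihood ratio at $\thetao+A_N\hv$
equals $\hv^T\bm\Delta'_N-\frac12\hv^T\Sigma\hv+o_p(1)$.

\begin{theorem}[The exact growth condition]
\label{thm:linear}
Assume \eqref{eq:design} and $k_0<1/2$. The model is linearly LAN if and only if
\begin{equation}
r^{-2k_0-1}\log^2r=o(n).
\label{eq:growth}
\end{equation}
In that case one may take $A_N=N^{-1/2}B_r^{-1}$ and $\Sigma=J_\rho$.
\end{theorem}

\begin{remark}[The origin of the second threshold]
Condition \eqref{eq:growth} is automatic for $k_0>-1/2$. It reads $\log^2r=o(n)$ at
$k_0=-1/2$ and $r\log^2r=o(n)$ at $k_0=-1$. Its geometric meaning is as follows.
The data determine $x_\thet(r)$ to within $r^{k_0}N^{-1/2}$. For $k_0<0$ and large
$r$, the level surface of $x_\thet(r)$ departs from its tangent plane by about
$N^{-1}\log r$ over the range of plausible parameter values. Condition
\eqref{eq:growth} says that this departure is negligible.
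\end{remark}

To attain the bounds, let $X_{[1]}>\dots>X_{[N]}$ be the pooled observations. For
$\nu=1,2,3$ put $u_\nu=2^{-\nu}$ and
$j_\nu=\lceil N\int_0^{u_\nu}G_r\,du\rceil$. For large $N$ the equations
$x_{\widetilde\thet}(ru_\nu)=X_{[j_\nu]}$ have a unique solution
$\widetilde\thet=(\widetilde\mu,\widetilde\sigma,\widetilde k)$, with
$\widetilde k=\log_2\{(X_{[j_2]}-X_{[j_1]})/(X_{[j_3]}-X_{[j_2]})\}$. The estimators
below may be given any value on the events, of vanishing probability, on which their
definitions fail. None of them involves $\thetao$.

\begin{proposition}[Attainment]
\label{prop:attain}
Assume \eqref{eq:design}. For every $k_0$, $\Phi_r(\widetilde\thet)=O_p(N^{-1/2})$.
\begin{enumerate}[label=(\roman*)]
\item Let $k_0<1/2$. Let $\widehat\thet$ result from one Newton step for the
log-likelihood, started at $\widetilde\thet$ and taken in the coordinates
$(x_\thet(r),\sigma r^k,k)$. Then
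$\sqrt N\,\Phi_r(\widehat\thet)=J_\rho^{-1}\bm\Delta_N+o_p(1)$.
The statistic $n(\widehat\thet-\thetao)^TI_r(\widehat\thet-\thetao)$ converges in
law to $\chi^2_3$ under \eqref{eq:growth}, and tends to infinity in probability if
$n^{-1}r^{-2k_0-1}\log^2r\to\infty$.
\item Let $k_0=1/2$. Let $\widehat\omega$ maximize the likelihood over the endpoint,
with $(\sigma,k)$ held at $(\widetilde\sigma,\widetilde k)$. Then
$\sqrt{n\log N}\,(\widehat\omega-\omega_0)=2\sigma_0\Delta_{N,3}+o_p(1)
\rightsquigarrow\cN(0,4\sigma_0^2)$.
\item Let $k_0>1/2$. Then $n^{k_0}(\omega_0-X_{[1]})$ has the law of
$\sigma_0E^{k_0}/k_0$, where $E$ is standard exponential.
\end{enumerate}
\end{proposition}

\section{What is gained as $r$ grows?}
\label{sec:gain}

\citet{PSP2026} found numerically, for $r\le5$, that additional order statistics
help much less for a return level than for the shape when $k_0$ is close to $1/2$.
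We can now give the exact order of the gain. Fix $p\in(0,1)$, put
$t_p=-\log(1-p)$, and let $z_p(\thet)=x_\thet(t_p)$ be the return level. For
$k_0<1/2$ define $V_r=\nabla z_p(\thetao)^TI_r^{-1}\nabla z_p(\thetao)$.

\begin{corollary}[Efficiency bounds for return levels]
\label{cor:return}
Let $k_0<1/2$.
\begin{enumerate}[label=(\roman*)]
\item Assume \eqref{eq:design} and put $\thet_{N,\hv}=\Phi_r^{-1}(\hv/\sqrt N)$. For
any estimators $\widehat z$ and any bowl-shaped loss $L$,
\[
\sup_{\mathcal J\subset\R^3\text{ finite}}\liminf\ \max_{\hv\in\mathcal J}
\Ep_{\thet_{N,\hv}}L\bigl[\sqrt{n/V_r}\,\{\widehat z-z_p(\thet_{N,\hv})\}\bigr]
\ge\int L\,d\cN(0,1).
\]
For $\widehat z=z_p(\widehat\thet)$ the argument of $L$ is asymptotically standard
normal under each $\thet_{N,\hv}$, whether or not \eqref{eq:growth} holds.
\item As $r\to\infty$, the shape entry of $I_r^{-1}$ is asymptotic to $(1-k_0)^2/r$,
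and
\[
\frac{V_r}{\sigma_0^2}\sim
\begin{cases}
t_p^{2k_0}(1-k_0)^2k_0^{-2}\,r^{-1}\log^2r,&k_0<0,\\
\frac14r^{-1}\log^4r,&k_0=0,\\
(1-k_0)^2(1-2k_0)k_0^{-4}\,r^{2k_0-1},&0<k_0<1/2 .
\end{cases}
\]
\end{enumerate}
\end{corollary}

The constants in (ii) come from the matrix $J_\infty^{-1}$ in \eqref{eq:Jinv}, which
is the covariance matrix familiar from threshold methods \citep{DFH2004,dHF2006}.

For $k_0\ge1/2$ consider the endpoint. By \eqref{eq:zeta}, the local parameter $h_3$
in Theorem~\ref{thm:limit} moves $\omega$ by $2\sigma_0h_3/\sqrt{n\log N}$ in case
(ii) and by $\sigma_0h_3n^{-k_0}/k_0$ in case (iii). No two laws in either limit
experiment are mutually singular. Hence no sequence of tests separates two local
parameters with both error probabilities tending to zero, and so no estimator can
have an error of smaller order under both. The same argument applies to the rate
$N^{-1/2}$ for the shape. Proposition~\ref{prop:attain} gives matching estimators.
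Table~\ref{tab:rates} collects the rates.

\begin{table}[!htb]
\centering
\caption{Optimal local rates as $nr\to\infty$. The rate for the shape is
$(nr)^{-1/2}$ in all cases.}
\label{tab:rates}
\begin{tabular}{@{}lll@{}}
\toprule
Shape&Target&Rate\\
\midrule
$k_0<0$&return level&$(1+\log r)(nr)^{-1/2}$\\
$k_0=0$&return level&$(1+\log r)^2(nr)^{-1/2}$\\
$0<k_0<1/2$&return level&$n^{-1/2}r^{k_0-1/2}$\\
$k_0=1/2$&endpoint&$\{n\log(nr)\}^{-1/2}$\\
$k_0>1/2$&endpoint&$n^{-k_0}$\\
\bottomrule
\end{tabular}
\end{table}

At $k_0=0.4$, for example, the efficient standard error of a return level decays
only like $r^{-0.1}$. At $k_0=1/2$ a single block still determines the endpoint as
$r\to\infty$. For $k_0>1/2$ no bounded number of blocks does.

\section{Proofs}
\label{sec:proofs}

By equivariance we take $\mu_0=0$ and $\sigma_0=1$.

\subsection{A derivative bound that does not depend on $r$}

Put $\kappa(u)=\max(1,u^{-k_0})(1+|\log u|)^2$ and
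\[
H_\et(u)=\Lambda_\et\{y_0(u)\},\qquad
f_\et(u)=\log\frac{\lambda_\et\{y_0(u)\}}{\lambda_0\{y_0(u)\}},\qquad
g_\et(u)=e^{f_\et(u)/2}-1 .
\]
Where $H_\et$ is finite it is absolutely continuous, with
$H_\et'=e^{f_\et}=(1+g_\et)^2$. The likelihood ratio of one block is
\begin{equation}
\exp[-r\{H_\et(U_r)-U_r\}]\prod_{j=1}^r\{1+g_\et(U_j)\}^2 .
\label{eq:LR}
\end{equation}

\begin{lemma}[Derivative bounds]
\label{lem:bounds}
There are $c,C>0$, depending only on $k_0$, with the following property. On the ball
$\|\et\|\le c/\kappa(u)$, the functions $f_\et(u)$, $g_\et(u)$, $H_\et(u)/u$ and
$\log\{H_\et(u)/u\}$ are finite and smooth in $\et$, and their derivatives of order
$j=0,1,2,3$ are bounded by $C\kappa(u)^j$.
\end{lemma}

\begin{proof}
Let $\pi_\et(x)=1+\eta_2-(k_0+\eta_3)(x-\eta_1)$. On the support,
$\lambda_\et=\Lambda_\et/\pi_\et$ and
$\log\Lambda_\et(y)=-\int_{\eta_1}^ydx/\pi_\et(x)$. Allow $\et$ to be complex, with
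$\|\et\|\le2c/\kappa(u)$ and $c$ small. Then
$|\pi_\et(x)-\pi_0(x)|\le C\|\et\|(1+|x|)$. If $x=y_0(t)$ with $t$ between $1$ and
$u$, then $\pi_0(x)=t^{k_0}$ and
\[
\frac{1+|x|}{\pi_0(x)}\le\max(1,t^{-k_0})(1+|\log t|)
\le\frac{\kappa(u)}{1+|\log u|}.
\]
Thus $|\pi_\et/\pi_0-1|\le\{2(1+|\log u|)\}^{-1}$ between $0$ and $y_0(u)$. For real
$\et$ this shows that $y_0(u)$ lies in the support. Since
$|\int_0^{y_0(u)}dx/\pi_0|=|\log u|$, the formulas
\[
\log\frac{H_\et(u)}u=\int_0^{\eta_1}\frac{dx}{\pi_\et}
+\int_0^{y_0(u)}\Bigl(1-\frac{\pi_0}{\pi_\et}\Bigr)\frac{dx}{\pi_0},\qquad
f_\et(u)=\log\frac{H_\et(u)}u-\log\frac{\pi_\et\{y_0(u)\}}{\pi_0\{y_0(u)\}}
\]
define holomorphic functions on the complex ball, bounded uniformly in $u$. The same
is then true of $g_\et(u)$ and $H_\et(u)/u$. Cauchy's estimates give the claim.
\end{proof}

If $k_0<1/2$, then $\kappa^2e^{-u/2}$ is integrable and $u\kappa(u)^2\to0$ as
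$u\downarrow0$. Differentiate $H'_\et=e^{f_\et}$ in $\et$ and integrate in $u$. The
boundary terms at $u=0$ vanish by the lemma, so at $\et=\bm0$
\begin{equation}
\nabla H_\et(u)=uD(u)=\int_0^u\av,\qquad
\nabla^2H_\et(u)=\int_0^u(\ddot f+\av\av^T),\qquad
\ddot f=\nabla^2f_\et|_{\et=\bm0}.
\label{eq:H-derivatives}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:dqm}}

For $k_0\ge1/2$, DQM already fails at each fixed $r$ \citep{PSP2026}. This also
follows from Theorem~\ref{thm:hellinger}, because $\varrho(v)/v^2\to\infty$. Assume
from now on that $k_0<1/2$.

\emph{Part (i).} Let $M(du)=\sum_{j\ge1}\delta_{U_j}(du)-r\,du$. By
\eqref{eq:H-derivatives}, $\bm S_r=\int_0^{U_r}\av\,dM$. As $U_r$ is a stopping time,
\begin{equation}
\Ep\Bigl(\int_0^{U_r}\phi\,dM\Bigr)^2=r\int_0^\infty\phi^2G_r\,du
\label{eq:isometry}
\end{equation}
whenever the right side is finite. Thus $\Ep\bm S_r\bm S_r^T=rJ_r$, and the
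information norm of $\et$ is comparable to $\delta=\sqrt r\|\et\|$. In this part, all
$o(\cdot)$ terms refer to $\delta\to0$ and are uniform in $r$.

We first linearize $g=g_\et$. Choose $q>2$ with $qk_0<1$, and put $u_*=\|\et\|^q$ and
$u^*=\log^2\delta$. Since $\|\et\|\le\delta$, we have $\|\et\|\kappa\to0$ uniformly on
$[u_*,u^*]$, so Lemma~\ref{lem:bounds} applies there. Let $m=H_\et(0+)$. Then $rm$ is
the expected number of points, under $\et$, above the true support, and
\[
H_\et(u)=m+\int_0^u(1+g)^2\qquad(u\le u^*).
\]
Since $g^2\le(1+g)^2+1$,
\[
m+\int_0^{u_*}g^2\le H_\et(u_*)+u_*\le Cu_*=o(\|\et\|^2).
\]
On $[u_*,u^*]$, Taylor's formula gives
$|g-\frac12\et^T\av|\le C\|\et\|^2\kappa^2=o(\|\et\|)\kappa$. Together with
$\|\av\|\le C\kappa$ and \eqref{eq:G}, these bounds yield
\begin{gather}
rm+r\int_0^\infty\bigl(g\ind_{(0,u^*]}-\tfrac12\et^T\av\bigr)^2G_r\,du=o(\delta^2),
\label{eq:g-linear}\\
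A:=rm+r\int_0^{u^*}g^2\le C\delta^2(u^*)^C=o(\delta).
\label{eq:A}
\end{gather}

Next we linearize the product in \eqref{eq:LR}. For $0\le u\le u^*$ put
\[
Z_u=\exp\Bigl\{-\frac{rm}2-r\int_0^u\Bigl(g+\frac{g^2}2\Bigr)\Bigr\}
\prod_{j\ge1:\,U_j\le u}\{1+g(U_j)\}.
\]
The exponential formula for Poisson processes gives $\Ep Z_u^2=e^{-rm}\le1$ and
$\Ep Z_u\ge e^{-A/2}$. Hence $\Ep(Z_u-1)^2\le A$. Pathwise,
$dZ_u=Z_{u-}g\,dM-\frac r2Z_ug^2du$. With $\tau=\min(U_r,u^*)$ this gives
\[
Z_\tau-1-\int_0^\tau g\,dM
=(e^{-rm/2}-1)+\int_0^\tau(Z_{u-}-1)g\,dM-\frac r2\int_0^\tau Z_ug^2\,du .
\]
The middle term has $L^2$ norm at most $A$, by the isometry for stochastic
integrals. The other two together have norm at most $A/2$, by Minkowski's
inequality. By \eqref{eq:isometry}--\eqref{eq:A},
\begin{equation}
\Ep\bigl(Z_\tau-1-\tfrac12\et^T\bm S_r\bigr)^2=o(\delta^2).
\label{eq:Z-linear}
\end{equation}

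It remains to remove the truncation. Let $R$ be the square root of \eqref{eq:LR}, and
let $F$ be the event that fewer than $r$ points lie in $[y_0(u^*),\infty)$. Outside
$F$ we have $R=Z_\tau$, and on $F$ we have $\tau=u^*$. By Lemma~\ref{lem:bounds} and
\eqref{eq:G}, the probability of $F$ under $\et$ is
\[
P_\et(F)=G_r\{H_\et(u^*)\}\le2e^{-cu^*}=o(\delta^2).
\]
Now $R^2$ is the likelihood ratio of the block, and $Z_{u^*}^2$ is that of all the
points in $[y_0(u^*),\infty)$. Either observation determines whether $F$ occurs.
Hence $\Ep R^2\ind_F$ and $\Ep Z_{u^*}^2\ind_F$ are at most $P_\et(F)$, and
\eqref{eq:Z-linear} holds with $R$ in place of $Z_\tau$. Finally, a block can leave
the true support only if some point lies above it or $F$ occurs. The numerator in
\eqref{eq:udqm}, in the coordinates $\et$, is therefore
\[
\Ep\bigl(R-1-\tfrac12\et^T\bm S_r\bigr)^2+P_\et(p_{r,\thetao}=0)
\le o(\delta^2)+rm+P_\et(F)=o(\delta^2).
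\]
This proves (i).

\emph{Part (ii).} We need the size of the nonlinear part of $\Phi_r$, which is
computed in Appendix~\ref{app:coordinates}.

\begin{lemma}[Curvature of the coordinates]
\label{lem:curvature}
Put $l=\log r$, $\et=\Phi_r(\thetao+\hv)$, $\bar\et=B_r\hv$ and
$\varepsilon=\min(\|\et\|,\|\bar\et\|)$. If $\varepsilon(1+l)^2\le1$, then
$\eta_3=\bar\eta_3=h_3$, $\eta_2-\bar\eta_2=O\{\varepsilon^2(1+l)^2\}$, and
\[
\eta_1-\bar\eta_1=\begin{cases}O\{\varepsilon^2(1+l)^3\},&k_0\ge0,\\
r^{-k_0}\{lh_3^2/k_0^2+O(\varepsilon^2)\},&k_0<0,\end{cases}
\]
with constants depending only on $k_0$.
\end{lemma}

We have $\hv^TI_r\hv=r\bar\et^TJ_r\bar\et$. By part (i), whenever
$\sqrt r\|\et\|\to0$, the square root of the numerator in \eqref{eq:udqm} equals
\begin{equation}
\tfrac12\{r(\et-\bar\et)^TJ_r(\et-\bar\et)\}^{1/2}+o(\sqrt r\|\et\|).
\label{eq:transfer}
\end{equation}
If $k_0>-1/2$ and $\sqrt r\|\bar\et\|\to0$, the lemma gives
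$\|\et-\bar\et\|\le C\sqrt r\|\bar\et\|^2=o(\|\bar\et\|)$, and \eqref{eq:udqm} follows.

If $k_0\le-1/2$, let $r\to\infty$ and choose $\hv$ so that $\bar\et=(0,0,t)^T$ with
$t=r^{k_0}/\log r$. Then $\sqrt r\,t\to0$, while the lemma gives
$\et-\bar\et=t(k_0^{-2},0,0)^T+o(t)$. Thus \eqref{eq:transfer} is at least
$c\sqrt r\,t$ for large $r$, and \eqref{eq:udqm} fails.\qed

\subsection{Hellinger transforms and the proof of Theorem~\ref{thm:hellinger}}

Let $k_0\ge1/2$. Write the intensity of \eqref{eq:weibull} as $r\chi_\zet(t)^2$ with
$\chi_\zet\ge0$, and put
\[
\chi(t)=\chi_{\bm0}(t)=\sqrt\alpha\,t_+^{(\alpha-1)/2},\qquad
\dot{\boldsymbol\chi}(t)=\bv(t^\alpha)\chi(t)\ind(t>0),\qquad
d_v=\chi(\cdot+v)-\chi .
\]
Let $\|\cdot\|_t$ be the norm of $L^2(-\infty,t)$. The next lemma is proved in
Appendix~\ref{app:endpoint}.

\begin{lemma}[Square-root intensities]
\label{lem:endpoint}
For each $t>0$, as $\zet\to\bm0$,
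\[
\|\chi_\zet-\chi-\tfrac12\bet^T\dot{\boldsymbol\chi}-d_v\|_t=o(\|\bet\|),\qquad
\|d_v\|_t^2=\{1+o(1)\}\varrho(v).
\]
For all small $\zet$ and all $t>0$,
$\|\chi_\zet-\chi\|_t^2\le C\{\|\bet\|^2+\varrho(v)\}(1+t)^C$.
\end{lemma}

Fix positive weights $w_1,\dots,w_d$ with sum one. For $x_\nu\ge0$ put
$\Psi\{(x_\nu)\}=\sum_\nu w_\nu x_\nu^2-\prod_\nu x_\nu^{2w_\nu}$, which is
nonnegative. Given parameters $\zet_1,\dots,\zet_d$, define
\[
\mathcal H=\int\prod_\nu p_{r,\zet_\nu}^{w_\nu}\,d\xv,\qquad
Q(t)=\int_{-\infty}^t\Psi\{(\chi_{\zet_\nu})\}.
\]

\begin{lemma}[Hellinger transform of a block]
\label{lem:transform}
Consider a sequence along which $r\to\rho$ and every $\zet_\nu\to\bm0$. Suppose that,
for some numbers $\varepsilon\to0$ and all $t>0$, $Q(t)\le C\varepsilon(1+t)^C$ and
$Q(t)/\varepsilon\to Q_0(t)$, where $Q_0$ is continuous on $(0,\infty)$. Then
$\mathcal H=\Ep e^{-r\varepsilon W}$, where the variables $W\ge0$ have bounded second
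moments and $W\rightsquigarrow Q_0(U_\rho^{k_0})$.
\end{lemma}

\begin{proof}
Let $\widetilde\lambda=\prod_\nu\chi_{\zet_\nu}^{2w_\nu}$ and
$\widetilde\Lambda(t)=\int_{-\infty}^t\widetilde\lambda$. For $t>0$,
\[
\widetilde\Lambda(t)=\sum_\nu w_\nu\|\chi_{\zet_\nu}\|_t^2-Q(t)\to t^\alpha .
\]
Eventually $\widetilde\lambda(t)\ge ct^{\alpha/2-1}$ for all $t\ge1$. Hence
$\widetilde\Lambda^{-1}(u)\to u^{k_0}$ and $\widetilde\Lambda^{-1}(u)\le C(1+u)^C$ for
$u>0$. On $t_1<\dots<t_r$, the weighted geometric mean of the block densities is
\[
e^{-rQ(t_r)}\cdot e^{-r\widetilde\Lambda(t_r)}\prod_{j=1}^rr\widetilde\lambda(t_j).
\]
The expression after the dot is the density of the first $r$ points of a Poisson
process with intensity $r\widetilde\lambda$. Its $r$th point has the law of
$\widetilde\Lambda^{-1}(U_r)$. The formula for $\mathcal H$ therefore holds with
$W=Q\{\widetilde\Lambda^{-1}(U_r)\}/\varepsilon$. The monotone functions
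$Q\circ\widetilde\Lambda^{-1}/\varepsilon$ converge to $Q_0(u^{k_0})$ locally uniformly
on $(0,\infty)$, which gives the limit law. The moment bound follows from
$W\le C(1+U_r)^C$ and \eqref{eq:G}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hellinger}]
Put $\varepsilon=\|\bet\|^2+\varrho(v)$. It suffices to treat sequences along which
$r\varepsilon\to0$, $r\to\rho$, $\bet/\sqrt\varepsilon\to\bet_*$ and
$\varrho(v)/\varepsilon\to\varrho_*$. Take the two parameters $\zet$ and $\bm0$ with
equal weights, so that $Q(t)=\frac12\|\chi_\zet-\chi\|_t^2$.

By Lemma~\ref{lem:endpoint}, the limit of $\|d_v\|_t^2/\varepsilon$ is the same for all
$t>0$. Also $d_v=0$ below $-|v|$. So $d_v/\sqrt\varepsilon$ concentrates at the origin
and tends weakly to zero in $L^2(-\infty,t)$. Its inner product with
$\dot{\boldsymbol\chi}$ thus vanishes in the limit, and Lemma~\ref{lem:transform}
applies with
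\[
2Q_0(t)=\frac14\int_0^{t^\alpha}(\bet_*^T\bv)^2du+\varrho_* .
\]
Consequently
\[
\int(s_{r,\thet}-s_{r,\thetao})^2d\xv=2(1-\mathcal H)
=2r\varepsilon\{\Ep W+O(r\varepsilon)\}
=r\varepsilon\bigl\{\tfrac14\bet_*^TK_\rho\bet_*+\varrho_*+o(1)\bigr\}.
\]
The limit in braces is positive because $\|\bet_*\|^2+\varrho_*=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}

Let $U_{ij}$, $j\le r$, be the arrival times in block $i$. Put
\[
\widehat G(u)=\frac1n\sum_{i=1}^n\ind(U_{ir}\ge u),\qquad
M_N(du)=\sum_{i,j}\delta_{U_{ij}}(du)-N\widehat G(u)\,du .
\]
Then $M_N$ is a counting-process martingale, and
$\Ep(\int\phi\,dM_N)^2=N\int\phi^2G_r$. For $u\ne1$ we have
$\widehat G(u)\to G_\rho(u)$ in mean. This is the law of large numbers if
$\rho<\infty$; if $\rho=\infty$, it holds because $\Ep\widehat G(u)$ tends to $0$ or
$1$. Hence, whenever $\int|\phi|e^{-u/2}du<\infty$,
\begin{equation}
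\int\phi\,\widehat G\,du\to\int\phi\,G_\rho\,du,\qquad
N^{-1}\int\phi\,dM_N\to0\qquad\text{in mean.}
\label{eq:lln}
\end{equation}
The first limit uses \eqref{eq:G} and dominated convergence. The second follows from
the variance formula for bounded $\phi$, and then by truncation.

We also use Rebolledo's central limit theorem \citep[Theorem~II.5.1]{ABGK1993} in the
following form. Let $\boldsymbol\phi_N\in L^2(G_r\,du)$ be deterministic and
vector-valued. Suppose that, in probability,
$N\int\boldsymbol\phi_N\boldsymbol\phi_N^T\widehat G$ tends to a constant matrix
$\Sigma$ and
$N\int\|\boldsymbol\phi_N\|^2\ind(\|\boldsymbol\phi_N\|>\epsilon)\widehat G\to0$ for each
$\epsilon>0$. Then $\int\boldsymbol\phi_N\,dM_N\rightsquigarrow\cN(0,\Sigma)$.

\emph{Part (i).} Here $\bm\Delta_N=N^{-1/2}\int\av\,dM_N$, and its limit law follows
from \eqref{eq:lln} and Rebolledo's theorem. Let $\kappa^*=\max_{i,j}\kappa(U_{ij})$.
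Since $\kappa^2e^{-u/2}$ is integrable,
\[
P(\kappa^*>\epsilon\sqrt N)\le2N\int\ind(\kappa>\epsilon\sqrt N)e^{-u/2}du\to0 .
\]
Fix $b>0$. With probability tending to one, Lemma~\ref{lem:bounds} therefore applies
to every $U_{ij}$ on the whole ball $\|\et\|\le b/\sqrt N$. On that ball
\[
\cL(\et)=\sum_{i,j}f_\et(U_{ij})-r\sum_i\{H_\et(U_{ir})-U_{ir}\},
\]
and the third derivatives of $\cL$ are bounded by
\[
C\kappa^*\Bigl\{\sum_{i,j}\kappa(U_{ij})^2+r\sum_iU_{ir}\kappa(U_{ir})^2\Bigr\}
=o_p(N^{3/2}),
\]
as the term in braces has mean $O(N)$. By \eqref{eq:H-derivatives},
$\nabla\cL(\bm0)=\sqrt N\bm\Delta_N$ and
$\nabla^2\cL(\bm0)=\int\ddot f\,dM_N-N\int\av\av^T\widehat G$. Thus \eqref{eq:lln}
gives
\begin{equation}
\sup_{\|\et\|\le b/\sqrt N}\|N^{-1}\nabla^2\cL(\et)+J_\rho\|=o_p(1),
\label{eq:hessian}
\end{equation}
and Taylor's formula proves (i).

\emph{Part (ii).} Define
\begin{equation}
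\bm\Delta_N=\Bigl(N^{-1/2}\int\bv^T\,dM_N,\ \
(N\log N)^{-1/2}\int u^{-1/2}\,dM_N\Bigr)^T .
\label{eq:Delta-half}
\end{equation}
When $v=0$, the functions $H$ and $f$ equal $e^{\beta_1}u^{1+\beta_2}$ and
$\beta_1+\log(1+\beta_2)+\beta_2\log u$. They satisfy the bounds of
Lemma~\ref{lem:bounds}, as functions of $\bet$, with $1+|\log u|$ in place of
$\kappa$. The proof of (i) thus gives the required expansion of $\cL(\bet,0)$, with
information $K_\rho$.

To treat $v$, put $t_{ij}=U_{ij}^{1/2}$ and $\alpha'=2(1+\beta_2)$. By
\eqref{eq:weibull}, if all $t_{ij}+v>0$,
\begin{equation}
\cL(\bet,v)-\cL(\bet,0)=(\alpha'-1)\sum_{i,j}\log\Bigl(1+\frac v{t_{ij}}\Bigr)
-re^{\beta_1}\sum_i\{(t_{ir}+v)^{\alpha'}-t_{ir}^{\alpha'}\}.
\label{eq:shift}
\end{equation}
Let $\underline u=1/(N\sqrt{\log N})$. With probability at least $1-N\underline u$, no
$U_{ij}$ is below $\underline u$, and then $|v|/t_{ij}\le C(\log N)^{-1/4}$ for all
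$i,j$. By \eqref{eq:G}, $\int_0^1u^{-1}(1-\widehat G)$ and
$\int_1^\infty u^{-1}\widehat G$ have bounded means. Hence
\begin{equation}
\int_{\underline u}^\infty u^{-1}\widehat G\,du=\{1+o_p(1)\}\log N .
\label{eq:log}
\end{equation}
The variance of $\int_{\underline u}^\infty u^{-1}dM_N$ is at most
$N/\underline u=o(N^2\log^2N)$. So $\sum t_{ij}^{-2}=\{1+o_p(1)\}N\log N$, while
$\sum t_{ij}^{-1}=O_p(N)$. Since $N|v|\|\bet\|\to0$, the first term on the right of
\eqref{eq:shift} equals $v\sum t_{ij}^{-1}-h_3^2/2+o_p(1)$.

For the second term, integrate the bound
$|e^{\beta_1}\alpha's^{\alpha'-1}-2s|\le C\|\bet\|(1+s)^2$, valid for $s>0$, between
$t_{ir}$ and $t_{ir}+v$. The quantity subtracted in \eqref{eq:shift} is then seen to be
\[
2vr\sum_it_{ir}+O_p(Nv^2+N|v|\|\bet\|)=vN\int u^{-1/2}\widehat G\,du+o_p(1).
\]
Thus \eqref{eq:shift} equals $h_3\Delta_{N,3}-h_3^2/2+o_p(1)$, uniformly for bounded
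$\hv$.

Restricting the integral in $\Delta_{N,3}$ to $u\ge\underline u$ changes it by
$o_p(1)$, because the compensator on $(0,\underline u)$ contributes at most
$2(N\underline u/\log N)^{1/2}$. The restricted integrand is bounded by
$(\log N)^{-1/4}$. Its predictable variance tends to $1$ by \eqref{eq:log}, and its
predictable covariances with the first two components are $O_p\{(\log N)^{-1/2}\}$.
Rebolledo's theorem completes the proof of (ii).

\emph{Part (iii).} Experiments converge weakly if and only if the Hellinger
transforms of all their finite subexperiments converge \citep{Strasser1985}. Take
local parameters $\hv_1,\dots,\hv_d$, write $\hv_\nu=(\hv'_\nu,z_\nu)$ with
$\hv'_\nu\in\R^2$, and let $\zet_\nu$ correspond to $\hv_\nu$. We must find the limit
of $\mathcal H^n$.

Let $\operatorname{Var}_w$ denote the variance over $\nu$ with weights $w_\nu$.
Taylor's formula gives
\[
\Psi\{(x(1+e_\nu))\}=2x^2\bigl\{\operatorname{Var}_w(e_\nu)
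+O(\max_\nu|e_\nu|^3)\bigr\}\qquad\text{for }\max_\nu|e_\nu|\le\tfrac12 .
\]
Together with $\Psi\le\max_\nu x_\nu^2$, this implies
$\Psi\{(x_\nu)\}\le C\sum_\nu(x_\nu-x)^2$ for every $x\ge0$. So
$NQ(t)\le C(1+t)^C$ by Lemma~\ref{lem:endpoint}. To find the limit of $NQ(t)$, fix a
large $b$ and split the range of integration into three parts.
\begin{itemize}
\item On $(-\infty,bN^{-k_0}]$, rescale the variable by $N^{k_0}$. We have
\[
N^{1-k_0}\chi_{\zet_\nu}(N^{-k_0}s)^2
=N^{-\beta_{\nu2}}\chi_{(\bet_\nu,z_\nu)}(s)^2\to\chi(s+z_\nu)^2,
\]
pointwise and in $L^1(-\infty,b)$. Since $0\le\Psi\le\sum w_\nu x_\nu^2$, this part
tends to $\int_{-\infty}^b\Psi\{(\chi(s+z_\nu))\}\,ds$.
\item On $(bN^{-k_0},1/b]$, Lemma~\ref{lem:endpoint} bounds the upper limit by
$C\|\dot{\boldsymbol\chi}\|_{1/b}^2+C\sum_\nu\int_b^\infty d_{z_\nu}^2$. This tends to
zero as $b\to\infty$, because $d_z(s)^2=O(s^{\alpha-3})$ and $\alpha<2$.
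\item On $(1/b,t]$, we have
$\sqrt N\{\chi_{\zet_\nu}(s)/\chi(s)-1\}\to\frac12\bv(s^\alpha)^T\hv'_\nu$ uniformly,
because $N^{-k_0}=o(N^{-1/2})$. The expansion of $\Psi$ applies.
\end{itemize}
Letting $b\to\infty$, we see that Lemma~\ref{lem:transform} holds with
$\varepsilon=1/N$ and
\[
Q_0(t)=\int_\R\Psi\{(\chi(s+z_\nu))\}\,ds
+\frac12\int_0^{t^\alpha}\operatorname{Var}_w(\bv^T\hv'_\nu)\,du .
\]
Thus $\mathcal H^n=(\Ep e^{-W/n})^n\to\exp\{-\Ep Q_0(U_\rho^{k_0})\}$. Along
subsequences with $n\to\infty$ this follows from the bound on $\Ep W^2$. Along
subsequences with $n$ bounded we have $\rho=\infty$, so $W$ converges to a constant
and the limit is the same. The limit is the product
\[
\exp\Bigl[-\int_\R\Psi\{(\chi(s+z_\nu))\}\,ds\Bigr]\,
\exp\Bigl[-\frac12\int_0^\infty\operatorname{Var}_w(\bv^T\hv'_\nu)\,G_\rho\,du\Bigr].
\]
The factors are the Hellinger transforms of the Poisson laws $\Pi_{z_\nu}$ and of the
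normal laws $\cN_2(\hv'_\nu,K_\rho^{-1})$, respectively. Both are positive, so no two
laws in the limit experiment are mutually singular.\qed

\subsection{Proofs of Theorem~\ref{thm:linear}, Proposition~\ref{prop:attain} and
Corollary~\ref{cor:return}}

The following lemma is proved in Appendix~\ref{app:quantiles}.

\begin{lemma}[Localization]
\label{lem:localization}
Assume \eqref{eq:design} and let $k_0\in\R$. Then
$\Phi_r(\widetilde\thet)=O_p(N^{-1/2})$. Moreover, if $P^n_{r,\thet_N}$ is contiguous
with respect to $P^n_{r,\thetao}$, then $\Phi_r(\thet_N)=O(N^{-1/2})$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Condition \eqref{eq:growth} says that $r^{-k_0}\log r=o(\sqrt N)$. If it holds and
$A_N=N^{-1/2}B_r^{-1}$, Lemma~\ref{lem:curvature} gives
$\sqrt N\Phi_r(\thetao+A_N\hv)\to\hv$. The uniform expansion in
Theorem~\ref{thm:limit}(i) then shows that the model is linearly LAN.

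Conversely, suppose that the model is linearly LAN but that $r^{-k_0}\log r\ge c\sqrt N$
along a subsequence. Then $k_0<0$ and $r\to\infty$. LAN implies contiguity, so by
Lemma~\ref{lem:localization} the vectors
$\boldsymbol\xi_N(\hv)=\sqrt N\Phi_r(\thetao+A_N\hv)$ are bounded for each $\hv$. Pass
to a further subsequence along which they converge to limits $\boldsymbol\xi(\hv)$ for
the six vectors $\hv=\pm\bm e_i$, where $\bm e_1,\bm e_2,\bm e_3$ is the standard basis.

For these $\hv$ we have two LAN expansions of the same log-likelihood ratio. Their
limiting variances agree, hence so do their quadratic terms, and therefore
\[
\hv^T\bm\Delta_N'=\boldsymbol\xi(\hv)^T\bm\Delta_N+o_p(1).
\]
Since $J_\rho$ and $\Sigma$ are nonsingular, it follows that
$\boldsymbol\xi(-\bm e_i)=-\boldsymbol\xi(\bm e_i)$ and that the three vectors
$\boldsymbol\xi(\bm e_i)$ are linearly independent. Choose $i$ with
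$\xi_3(\bm e_i)\ne0$. Apply Lemma~\ref{lem:curvature} to $\pm A_N\bm e_i$ and add. The
linear parts cancel, leaving
\[
\xi_{N,1}(\bm e_i)+\xi_{N,1}(-\bm e_i)
=\frac{r^{-k_0}}{\sqrt N}
\Bigl\{\frac{2\xi_{N,3}(\bm e_i)^2}{k_0^2}\log r+O(1)\Bigr\}.
\]
The left side tends to zero and the right side does not, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:attain}]
The first assertion is part of Lemma~\ref{lem:localization}.

(i) Newton's method is affine equivariant, so the step may be computed in $\et$. With
$\widetilde\et=\Phi_r(\widetilde\thet)$, \eqref{eq:hessian} gives
$N^{-1}\nabla^2\cL(\widetilde\et)=-J_\rho+o_p(1)$ and
$N^{-1/2}\nabla\cL(\widetilde\et)=\bm\Delta_N-J_\rho\sqrt N\widetilde\et+o_p(1)$. The
expansion of $\widehat\et=\Phi_r(\widehat\thet)$ follows. The quadratic statistic
equals $N\bar\et^TJ_r\bar\et$ with $\bar\et=B_r(\widehat\thet-\thetao)$. By
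Lemma~\ref{lem:curvature}, $\sqrt N\|\widehat\et-\bar\et\|=o_p(1)$ under
\eqref{eq:growth}. If instead $r^{-k_0}\log r/\sqrt N\to\infty$, the same lemma shows
that this norm diverges in probability, because $\sqrt N\widehat\eta_3$ has a
nondegenerate normal limit.

(ii) The vector $\bet$ depends only on $(\sigma,k)$, and its value $\widetilde\bet$ at
$\widetilde\thet$ is $O_p(N^{-1/2})$. By \eqref{eq:shift}, $\cL(\widetilde\bet,v)$ is
strictly concave in $v$ when $\widetilde k<1$. We showed that
$\cL(\widetilde\bet,v)-\cL(\widetilde\bet,0)=h_3\Delta_{N,3}-h_3^2/2+o_p(1)$ uniformly
for bounded $h_3$. By concavity, the maximizer satisfies $h_3=\Delta_{N,3}+o_p(1)$. Now
use \eqref{eq:zeta}.

(iii) The variable $nT_\thetao(X_{[1]})$ is standard exponential, and
$\omega_0-x=\sigma_0T_\thetao(x)^{k_0}/k_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:return}]
With $q=t_p/r$ we have $z_p(\thet)=x_\thetao(r)+r^{k_0}y_\et(q)$, where
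\[
y_\et(q)=\eta_1+(1+\eta_2)\int_q^1u^{k_0+\eta_3-1}du .
\]
The gradient of $y_\et(q)$ at $\et=\bm0$ is $q^{k_0}D(q)$, so
$V_r=t_p^{2k_0}r^{-1}D(q)^TJ_r^{-1}D(q)$.

Under the uniform law on $(0,1)$, the components $a_2$ and $a_3$ are centered, with
variances $1/(1-2k_0)$ and $2/\{(1-k_0)(1-2k_0)\}$ and covariance
$-1/\{(1-k_0)(1-2k_0)\}$. Also $a_1=1+k_0a_2$. Inversion gives
\begin{equation}
J_\infty^{-1}=\begin{pmatrix}1&-k_0&0\\-k_0&1+(1-k_0)^2&1-k_0\\
0&1-k_0&(1-k_0)^2\end{pmatrix}.
\label{eq:Jinv}
\end{equation}
As $r\to\infty$, the leading term of $D(q)$ is $k_0^{-1}(\log r)\bm e_3$ for $k_0<0$,
$-\frac12(\log^2r)\bm e_3$ for $k_0=0$, and $q^{-k_0}(1,k_0^{-1},-k_0^{-2})^T$ for
$k_0>0$. Substituting these, and using $k=k_0+\eta_3$ for the shape, proves (ii).

For (i), note that $\log u$ has constant sign between $q$ and $1$. For
$\et=O(N^{-1/2})$, the second derivatives of $y_\et(q)$ are therefore at most
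$C(1+|\log q|)$ times the norm of its gradient at $\bm0$. Since
$1+|\log q|=o(\sqrt N)$, uniformly for bounded $\hv$,
\[
\sqrt{n/V_r}\,\{z_p(\thet_{N,\hv})-z_p(\thetao)\}\to\bm d^T\hv,\qquad
\bm d=\lim\frac{D(q)}{\{D(q)^TJ_r^{-1}D(q)\}^{1/2}} .
\]
For a LAN sequence with information $J_\rho$ and a functional with this limit, the
local asymptotic minimax theorem \citep[Theorem~3.11.5]{vdVW1996} bounds the risk from
below by $\int L\,d\cN(0,\bm d^TJ_\rho^{-1}\bm d)$. Here $\bm d^TJ_\rho^{-1}\bm d=1$. The
claim about $z_p(\widehat\thet)$ follows from the same display,
Proposition~\ref{prop:attain}(i) and Le Cam's third lemma.
\end{proof}

\section{Discussion}

The two thresholds in Theorem~\ref{thm:dqm} are of different kinds. The one at $1/2$
comes from the mass near the upper endpoint, and no smooth change of parameters
removes it. The one at $-1/2$ belongs to the coordinates $(\mu,\sigma,k)$. It matters
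because these are the coordinates in common use: when $r$ grows quickly, the
quadratic statistic of Proposition~\ref{prop:attain}(i) diverges even though the
estimator is efficient. Normal approximations for the anchored parameters and for
return levels remain valid.

We have assumed the exact model, independent blocks and a deterministic $r$. With
blocks of finite length, the approximation bias will limit how fast $r$ may grow. For
$k_0>1/2$ we have identified the limit experiment and attained its rates, but we have
not computed minimax constants in its Poisson factor. We make no claim about a global
maximizer of the likelihood.

\section{Conclusion}

In anchored coordinates the $r$GEV model is DQM uniformly in $r$ throughout
$k_0<1/2$, whereas in the usual coordinates this holds only for $|k_0|<1/2$. A limit
experiment exists for every shape once the total number of retained observations
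diverges. Additional order statistics improve the rate for the shape in all cases. For
the upper endpoint they bring a logarithmic gain at $k_0=1/2$ and no gain in rate
beyond it.

\appendix

\section*{Appendices}
Appendices~\ref{app:coordinates}, \ref{app:endpoint} and~\ref{app:quantiles} contain the
proofs of Lemmas~\ref{lem:curvature}, \ref{lem:endpoint} and~\ref{lem:localization}. As
before, $\mu_0=0$ and $\sigma_0=1$.

\section{Curvature of the anchored coordinates}
\label{app:coordinates}

\begin{proof}[Proof of Lemma~\ref{lem:curvature}]
Since $x_\thet(r)=\mu-\sigma\int_0^le^{ks}ds$, definition \eqref{eq:Phi} reads
\[
\eta_1=r^{-k_0}\Bigl[h_1-\int_0^le^{k_0s}\{(1+h_2)e^{h_3s}-1\}\,ds\Bigr],\qquad
\eta_2=(1+h_2)e^{h_3l}-1,\qquad\eta_3=h_3 .
\]
Put $\varphi(s)=(1+h_2)(e^{h_3s}-1-h_3s)+h_2h_3s$. Then $\bar\eta_2=h_2+lh_3$ and
\[
\et-\bar\et=\Bigl(-r^{-k_0}\int_0^le^{k_0s}\varphi(s)\,ds,\ \varphi(l),\ 0\Bigr)^T .
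\]
We have $|h_3|\le\varepsilon$ and $h_2=-lh_3+O(\varepsilon)$. The latter is immediate if
$\varepsilon=\|\bar\et\|$. Otherwise it follows from $h_2=(1+\eta_2)e^{-lh_3}-1$ and
$\varepsilon(1+l)^2\le1$. In particular $h_2$ is bounded, and
\[
\varphi(s)=-lh_3^2s+O\{\varepsilon^2(s+s^2)\}\qquad(0\le s\le l).
\]
This gives the bound for the second coordinate, and for the first when $k_0\ge0$. When
$k_0<0$, use $\int_0^\infty e^{k_0s}(s+s^2)\,ds<\infty$ and
$l\int_0^lse^{k_0s}ds=l/k_0^2+O(1)$.
\end{proof}

\section{Square-root intensities near the endpoint}
\label{app:endpoint}

\begin{proof}[Proof of Lemma~\ref{lem:endpoint}]
For $s>0$,
$\chi_{(\bet,0)}(s)=\{e^{\beta_1}(1+\beta_2)s^{\alpha\beta_2}\}^{1/2}\chi(s)$. Hence, for
small $\bet$,
$\chi_{(\bet,0)}=\chi+\frac12\bet^T\dot{\boldsymbol\chi}+R_\bet$, where $R_\bet=0$ on
$(-\infty,0]$ and
\[
|R_\bet(s)|\le C\|\bet\|^2(1+|\log s|)^2(s^{\alpha/4}+s^{-\alpha/4})\chi(s)
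\qquad(s>0).
\]
Thus $\|R_\bet\|_t\le C\|\bet\|^2(1+t)^C$, and likewise
$\|\dot{\boldsymbol\chi}\|_t\le C(1+t)^C$. Since $\chi_\zet=\chi_{(\bet,0)}(\cdot+v)$,
\begin{equation}
\chi_\zet-\chi=d_v+\tfrac12\bet^T\dot{\boldsymbol\chi}(\cdot+v)+R_\bet(\cdot+v).
\label{eq:chi-split}
\end{equation}
The first assertion follows from the continuity of translations in $L^2$.

By scaling, $\|d_v\|_t^2$ equals $|v|^\alpha\|d_1\|^2_{t/|v|}$ for $v>0$ and
$|v|^\alpha\|d_1\|^2_{t/|v|-1}$ for $v<0$. If $\alpha=2$, then $d_1(s)^2\sim1/(2s)$ as
$s\to\infty$. If $\alpha<2$, then $d_1\in L^2(\R)$ and $\int d_1^2=C_\alpha$. This value
is the case $H=\alpha/2$ of the Mandelbrot--Van Ness integral
\citep[Section~1.3]{Mishura2008},
\[
\int_\R\{(1+s)_+^{H-1/2}-s_+^{H-1/2}\}^2ds
=\frac{\Gamma(H+1/2)^2}{\Gamma(2H+1)\sin(\pi H)}\qquad(0<H<1).
\]
In both cases $\|d_v\|_t^2\sim\varrho(v)$ for fixed $t>0$, and
$\|d_v\|_t^2\le C\varrho(v)(1+t)$ for all $t>0$ and small $v$. With
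\eqref{eq:chi-split} this proves the remaining assertions.
\end{proof}

\section{Pooled order statistics}
\label{app:quantiles}

\begin{proof}[Proof of Lemma~\ref{lem:localization}]
Given levels $u'_1>u'_2>u'_3>0$ and values $y'_1<y'_2<y'_3$, consider the equations
$y_\et(u'_\nu)=y'_\nu$, $\nu=1,2,3$. With $k=k_0+\eta_3$ they imply
\[
\frac{y'_3-y'_2}{y'_2-y'_1}
=\int_{u'_3}^{u'_2}u^{k-1}du\Big/\int_{u'_2}^{u'_1}u^{k-1}du .
\]
The logarithmic derivative of the right side in $k$ is an average of $\log u$ over
$(u_3',u_2')$ minus an average over $(u_2',u_1')$, so it is negative. Hence $k$ is
determined uniquely, and then so are $\eta_2$ and $\eta_1$. By the implicit function
theorem, the unique solution satisfies
\begin{equation}
\|\et\|\le C\sum_{\nu=1}^3\{|u'_\nu-u_\nu|+|y'_\nu-y_0(u_\nu)|\}
\label{eq:three-points}
\end{equation}
whenever the sum is small enough.

The number of $U_{ij}$ in $(0,u]$ is a sum of $n$ independent copies of $\min(r,P)$,
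where $P$ is Poisson with mean $ru$. Its mean is $N\int_0^uG_r$ and its variance is at
most $Nu$. By \eqref{eq:G}, $G_r\ge1/4$ on $(0,3/4)$. Chebyshev's inequality therefore
shows that the $j_\nu$th smallest of the $U_{ij}$ satisfies
$U_{[j_\nu]}=u_\nu+O_p(N^{-1/2})$.

Under any parameter $\et$, the standardized value of $X_{[j]}$ can be written as
$Y_{[j]}=y_\et(U_{[j]})$, where the law of the $U_{[j]}$ does not depend on $\et$. In
particular,
\begin{equation}
Y_{[j_\nu]}=y_0(u_\nu)+O_p(N^{-1/2})\qquad(\nu=1,2,3)
\label{eq:quantiles}
\end{equation}
under $\thetao$. Taking $u'_\nu=u_\nu$ and $y'_\nu=Y_{[j_\nu]}$ in
\eqref{eq:three-points} proves the first claim. Under a contiguous sequence $\thet_N$,
\eqref{eq:quantiles} remains true. Taking $u'_\nu=U_{[j_\nu]}$ and $y'_\nu=Y_{[j_\nu]}$
then shows that the deterministic sequence $\sqrt N\Phi_r(\thet_N)$ is bounded in
probability, and hence bounded.
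\end{proof}

\begin{thebibliography}{99}

\bibitem[Andersen et~al.(1993)]{ABGK1993}
Andersen PK, Borgan \O, Gill RD, Keiding N (1993) Statistical Models Based on Counting
Processes. Springer, New York

\bibitem[B\"ucher and Segers(2017)]{BS2017}
B\"ucher A, Segers J (2017) On the maximum likelihood estimator for the generalized
extreme-value distribution. Extremes 20:839--872

\bibitem[de~Haan and Ferreira(2006)]{dHF2006}
de Haan L, Ferreira A (2006) Extreme Value Theory: An Introduction. Springer, New York

\bibitem[Drees et~al.(2004)]{DFH2004}
Drees H, Ferreira A, de Haan L (2004) On maximum likelihood estimation of the extreme
value index. Ann Appl Probab 14:1179--1201

\bibitem[Falk(1995)]{Falk1995}
Falk M (1995) LAN of extreme order statistics. Ann Inst Stat Math 47:693--717

\bibitem[H\"opfner and Jacod(1994)]{HJ1994}
H\"opfner R, Jacod J (1994) Some remarks on the joint estimation of the index and the
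scale parameter for stable processes. In: Asymptotic Statistics. Physica, Heidelberg,
pp 273--284

\bibitem[Ibragimov and Has'minskii(1981)]{IH1981}
Ibragimov IA, Has'minskii RZ (1981) Statistical Estimation: Asymptotic Theory.
Springer, New York

\bibitem[Jacod and Shiryaev(2003)]{JS2003}
Jacod J, Shiryaev AN (2003) Limit Theorems for Stochastic Processes, 2nd edn.
Springer, Berlin

\bibitem[Janssen and Reiss(1988)]{JR1988}
Janssen A, Reiss RD (1988) Comparison of location models of Weibull type samples and
extreme value processes. Probab Theory Relat Fields 78:273--292

\bibitem[Liese and Lorz(1999)]{LL1999}
Liese F, Lorz U (1999) Contiguity and LAN-property of sequences of Poisson processes.
Kybernetika 35:281--308

\bibitem[Mishura(2008)]{Mishura2008}
Mishura YS (2008) Stochastic Calculus for Fractional Brownian Motion and Related
Processes. Lecture Notes in Mathematics 1929. Springer, Berlin

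\bibitem[Park et~al.(2026)]{PSP2026}
Park J, Shin Y, Park JS (2026) Fisher information and differentiability for $r$-largest
generalized extreme-value models. arXiv preprint, October 2026

\bibitem[Pickands(1975)]{Pickands1975}
Pickands J (1975) Statistical inference using extreme order statistics. Ann Stat
3:119--131

\bibitem[Sharkey and Tawn(2017)]{ST2017}
Sharkey P, Tawn JA (2017) A Poisson process reparameterisation for Bayesian inference
for extremes. Extremes 20:239--263

\bibitem[Smith(1985)]{Smith1985}
Smith RL (1985) Maximum likelihood estimation in a class of nonregular cases.
Biometrika 72:67--90

\bibitem[Smith(1986)]{Smith1986}
Smith RL (1986) Extreme value theory based on the $r$ largest annual events. J Hydrol
86:27--43

\bibitem[Smith(1987)]{Smith1987}
Smith RL (1987) Estimating tails of probability distributions. Ann Stat 15:1174--1207

\bibitem[Strasser(1985)]{Strasser1985}
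Strasser H (1985) Mathematical Theory of Statistics. De Gruyter, Berlin

\bibitem[Tawn(1988)]{Tawn1988}
Tawn JA (1988) An extreme-value theory model for dependent observations. J Hydrol
101:227--250

\bibitem[van~der Vaart and Wellner(1996)]{vdVW1996}
van der Vaart AW, Wellner JA (1996) Weak Convergence and Empirical Processes.
Springer, New York

\bibitem[Wadsworth et~al.(2010)]{WTJ2010}
Wadsworth JL, Tawn JA, Jonathan P (2010) Accounting for choice of measurement scale in
extreme value modeling. Ann Appl Stat 4:1558--1578

\bibitem[Woodroofe(1972)]{Woodroofe1972}
Woodroofe M (1972) Maximum likelihood estimation of a translation parameter of a
truncated distribution. Ann Math Stat 43:113--122

\end{thebibliography}

\end{document}
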